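# On the Exact Remainder in Minimax Filtering over Ellipsoids

Claude

*Autonomous unpublished manuscript*

A Gaussian sequence with independent components and unequal variances is observed, and its mean belongs to an ellipsoid. We find a necessary and sufficient condition for the Belitser–Levit second-order expansion of the minimax risk. For a class of models which includes cases where that expansion fails, we obtain the exact asymptotics of the difference between the linear and the unrestricted minimax risks. It is given by a renormalized Dirichlet eigenvalue. Nonasymptotic bounds from both sides determine the order of this difference under a doubling condition.

*Key words:* ellipsoid, Pinsker's theorem, minimax risk, higher-order asymptotics, Dirichlet eigenvalue.

## 1 Introduction

Consider the observations
$$Y_k=\theta_k+\epsilon\sigma_k\xi_k,\qquad k=1,2,\dots,\tag{1}$$
where $\sigma_k>0$ and the $\xi_k$ are independent standard Gaussian variables. The mean belongs to
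$$\Theta=\Big\{\theta:\ \sum_k a_k^2\theta_k^2\le Q\Big\},\qquad 0<a_1\le a_2\le\dots\to\infty.\tag{2}$$
Models with finitely many coordinates are also allowed. Let $r_\epsilon=\inf_{\hat\theta}\sup_\Theta\mathbf E_\theta\|\hat\theta-\theta\|^2$.

Pinsker [8] showed that the minimax risk of linear estimators equals
$$d_\epsilon=\epsilon^2\sum_k\sigma_k^2(1-c_\epsilon a_k)_+,\qquad\text{where}\quad \epsilon^2\sum_k\sigma_k^2a_k(1-c_\epsilon a_k)_+=c_\epsilon Q,\tag{3}$$
and gave sufficient conditions for $r_\epsilon\sim d_\epsilon$. Put $N=\max\{k:c_\epsilon a_k\le1\}$. The main theorem of Belitser and Levit [2, Theorem 3] states that
$$r_\epsilon=\epsilon^2\sum_{k\le N}\sigma_k^2-\epsilon^2c_\epsilon\sum_{k\le N}\sigma_k^2a_k\,(1+o(1)),\qquad\epsilon\to0,\tag{4}$$
provided that
$$\log\epsilon^{-1}\sum_k\sigma_k^4a_k^2(1-c_\epsilon a_k)_+^2=o\Big(\Big(\sum_k\sigma_k^2a_k(1-c_\epsilon a_k)_+\Big)^2\Big).\tag{5}$$
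Expansion (4) does not distinguish $r_\epsilon$ from $d_\epsilon$. In Example 3 of [2], where (5) fails, the second term of $r_\epsilon$ is found only up to a factor in $[1,\pi^2]$.

For equal variances, Allard [1] recently bounded $d_\epsilon-r_\epsilon$ from above. For Sobolev ellipsoids his bound is $O(\epsilon^2\sqrt{N\log N})$. In a fixed finite dimension, the second term of the minimax risk is known to be a principal Dirichlet eigenvalue: see Levit [7], Berkhin and Levit [3], and Bickel [4].

Here we prove that (4) holds if and only if
$$\max_k\sigma_k^2a_k(1-c_\epsilon a_k)_+=o\Big(\sum_{k\le N}\sigma_k^2a_k\Big).\tag{6}$$
We then go beyond (4). A modification of the equation in (3) gives the exact asymptotics of $d_\epsilon-r_\epsilon$ for a class of models containing all those with $\sum\sigma_k^4a_k^2<\infty$. This settles Example 3 of [2]. We also bound $d_\epsilon-r_\epsilon$ from both sides for every ellipsoid. The bounds have the same order for all power sequences $a_k$ and $\sigma_k$.

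## 2 Minimax linear estimation and its correction

For $0<c<1/a_1$ we write
$$s_k=\epsilon^2\sigma_k^2,\quad b_k=ca_k,\quad x_k=(1-b_k)_+,\quad u_k=s_kb_k,\quad w_k=u_kx_k,\quad q=\|w\|_1.$$
Thus $u_k=\epsilon^2cv_k$, where $v_k=\sigma_k^2a_k$. The risk of the linear estimator $(x_kY_k)$ on $\Theta$ is at most
$$\ell(c)=c^2Q+\sum_ks_kx_k^2=c^2Q-q+\sum_ks_kx_k.\tag{7}$$
The equation for $c_\epsilon$ reads $\|w\|_1=c^2Q$, and $\ell(c_\epsilon)=d_\epsilon$.

For any vector $w\in(0,\infty)^n$, let $\lambda(w)$ be the first Dirichlet eigenvalue of the negative Laplacian in the ellipsoid with semi-axes $1/w_1,\dots,1/w_n$. Define
$$\mu(w)=2\sqrt{\lambda(w)},\qquad \Lambda(w)=\mu(w)-\|w\|_1.\tag{8}$$
Zero entries of $w$ are deleted, and $\mu(0)=0$. Let $-\alpha_1$ be the largest zero of the Airy function $\mathrm{Ai}$, and put $A=2^{1/3}\alpha_1=2.9458\ldots$ The letter $C$ denotes positive absolute constants.

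**Proposition 1.** *The function $\Lambda$ is homogeneous of degree one and has the following properties.*

*(a) For concatenated vectors, $\Lambda(w,w')\le\Lambda(w)+\Lambda(w')$. In particular, $\Lambda(w)\le(\pi-1)\|w\|_1$.*

*(b) It is nondecreasing in each coordinate.*

*(c) In every dimension, $C^{-1}\|w\|_3\le\Lambda(w)\le A\|w\|_3$. The constant $A$ is the best possible.*

Consequently, for nonnegative $v\in l_3$ the limit $\Lambda(v)=\lim_n\Lambda(v_1,\dots,v_n)$ exists, even when the eigenvalues tend to infinity. Moreover,
$$0\le\Lambda(v)-\Lambda(v_1,\dots,v_n)\le A\Big(\sum_{k>n}v_k^3\Big)^{1/3}.$$

We now replace $\|w\|_1$ by $\mu(w)$ in Pinsker's equation. Let $\bar c_\epsilon$ solve
$$\epsilon^2\mu\big((v_k(1-ca_k)_+)_{k\ge1}\big)=cQ.\tag{9}$$
By homogeneity, (a) and (b), the left side is continuous and nonincreasing in $c>0$. It is positive exactly when $c<1/a_1$, so the root exists and is unique. Denoting by $\bar w$ the vector $w$ at $c=\bar c_\epsilon$, put
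$$\bar d_\epsilon=\epsilon^2\sum_k\sigma_k^2(1-\bar c_\epsilon a_k)_+-\Lambda(\bar w).\tag{10}$$

## 3 Asymptotically minimax estimation

All proofs are collected in the Appendix. In the theorems, the sequences $(a_k)$, $(\sigma_k)$ and the number $Q$ may depend on $\epsilon$. In the corollaries they are fixed. For $L>1$ let
$$V_L=\sum_{k:\,b_k\le L}b_ku_k^2.$$

We begin with bounds that require no assumptions.

**Theorem 1.** *Let $c=c_\epsilon$. For every $\epsilon>0$,*
$$d_\epsilon-r_\epsilon\le2\Lambda(w)+\frac{\Lambda(w)^2}{\|w\|_1}\le13\|w\|_3.\tag{11}$$
*Moreover, there is an absolute constant $\eta\in(0,1/2]$ such that, with $K_\eta=\sum_{k:\,b_k\le\eta}u_k^3$,*
$$\frac1C\,\frac{K_\eta}{K_\eta^{2/3}+V_2}\ \le\ d_\epsilon-r_\epsilon\ \le\ C\,\frac{\|w\|_3^3}{\|w\|_3^2+\sum_kb_kw_k^2}.\tag{12}$$

**Corollary 1.** *Let $K(t)=\sum_{a_k\le t}v_k^3$ and $U(t)=\sum_{a_k\le t}a_kv_k^2$. If $K(2t)=O(K(t))$ and $U(2t)=O(U(t))$ as $t\to\infty$, then*
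$$d_\epsilon-r_\epsilon\asymp\frac{\epsilon^2c_\epsilon K(1/c_\epsilon)}{K(1/c_\epsilon)^{2/3}+c_\epsilon U(1/c_\epsilon)},\qquad\epsilon\to0.$$

The next theorem gives the exact range of validity of the Belitser–Levit expansion, and also of Pinsker's theorem.

**Theorem 2.** *(a) Expansion (4) holds if and only if (6) holds.*

*(b) The relation $r_\epsilon\sim d_\epsilon$ holds if and only if $\max_kw_kx_k=o(d_\epsilon)$ at $c=c_\epsilon$.*

To identify the term beyond (4), we use the condition
$$V_L=o(\|w\|_3^2)\quad\text{as }\epsilon\to0,\quad\text{for each fixed }L>1.\tag{13}$$

**Theorem 3.** *The inequality $r_\epsilon\ge\bar d_\epsilon$ is always true. If (13) holds at $c=\bar c_\epsilon$, then*
$$r_\epsilon=\epsilon^2\sum_k\sigma_k^2(1-\bar c_\epsilon a_k)_+-\Lambda(\bar w)(1+o(1)).\tag{14}$$
*If (13) and $\|w\|_3=o(\|w\|_1)$ hold at $c=c_\epsilon$, then*
$$d_\epsilon-r_\epsilon=2\Lambda(w)(1+o(1)).\tag{15}$$

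**Corollary 2.** *Let $v_k=\sigma_k^2a_k$. If $\sum v_k<\infty$, then*
$$r_\epsilon=\epsilon^2\sum_k\sigma_k^2-\frac{\epsilon^4}{Q}\big(\|v\|_1+\Lambda(v)\big)^2(1+o(1)).$$
*If $\sum v_k=\infty$ and $\sum v_k^2<\infty$, then*
$$r_\epsilon=\epsilon^2\sum_{k\le N}\sigma_k^2-\epsilon^2c_\epsilon\Big(\sum_{k\le N}\sigma_k^2a_k+2\Lambda(v)+o(1)\Big).$$

**Remark 1.** Corollary 2 needs no regularity of the sequences. Its first formula extends the finite-dimensional results of [3], [4], [7] to infinite-dimensional ellipsoids. In the second formula, the relative error of the divergent sum in (4) is replaced by an exact additive constant.

**Remark 2.** We do not claim that the two bounds in (12) match for every ellipsoid. When (13) fails, the exact constant in $d_\epsilon-r_\epsilon$ is not determined here.

## 4 Examples

**Example 1:** $a_k=k^\alpha$, $\alpha>0$, $\sigma_k^2=k^{\delta-1}$, $\delta\in\mathbb R$. This family contains Examples 1–3 of [2]. Put $p=\alpha+\delta$, so that $v_k=k^{p-1}$. By Theorem 2, (4) holds exactly when $p\ge0$. For $p>0$ one has, as in [2],
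$$N\sim\big(p(\alpha+p)Q/(\alpha\epsilon^2)\big)^{1/(\alpha+p)},\qquad c_\epsilon\sim N^{-\alpha}.$$

- Case $p<0$. With $\zeta$ the Riemann zeta function, Corollary 2 gives
$$r_\epsilon=\epsilon^2\zeta(1-\delta)-\epsilon^4Q^{-1}\big(\zeta(1-p)+\Lambda(v)\big)^2(1+o(1)).$$
The second term of $d_\epsilon$ is $-\epsilon^4Q^{-1}\zeta(1-p)^2$. (In [2] the sum $\zeta(1-p)$ is replaced by the corresponding integral.) The ratio of the two second terms, which [2] confined to $[1,\pi^2]$, therefore converges to $(1+\Lambda(v)/\zeta(1-p))^2>1$.

- Case $p=0$. Here $c_\epsilon\sim\epsilon^2\log\epsilon^{-2}/(\alpha Q)$, and
$$d_\epsilon-r_\epsilon\sim2\Lambda(v)(\alpha Q)^{-1}\epsilon^4\log\epsilon^{-2}.$$

- Case $0<p<1/2$. We obtain $d_\epsilon-r_\epsilon\sim2\Lambda(v)\epsilon^2N^{-\alpha}$.

- Case $p\ge1/2$. Now $c_\epsilon U(1/c_\epsilon)\asymp N^{2p-1}$, and Corollary 1 gives
$$d_\epsilon-r_\epsilon\asymp\epsilon^2N^{-\alpha}\times\begin{cases}N^{1-2p},&1/2\le p<2/3,\\ N^{-1/3}\log N,&p=2/3,\\ N^{p-1},&p>2/3.\end{cases}$$

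Thus the gain of nonlinear estimation has the order of the variance $\epsilon^2\sigma_N^2$ at the cut-off only for $p>2/3$. For $p\le2/3$ it is of larger order.

**Example 2:** $a_k=e^{\beta k^\gamma}$, $\beta>0$, $0<\gamma\le1$, $\sigma_k^2=k^{\delta-1}$. Here $N^\gamma\asymp\log\epsilon^{-1}$. For each fixed $j\ge1$, both $\sum_{k\le N}u_k^j$ and $\sum w_k^j$ are of order $u_N^jN^{1-\gamma}$. Hence (5) holds only for $\gamma<1/2$, whereas (4) is true exactly for $\gamma<1$. For all $0<\gamma\le1$, Corollary 1 gives
$$d_\epsilon-r_\epsilon\asymp\epsilon^2(\log\epsilon^{-1})^{(\delta-1)/\gamma}.$$

**Example 3:** $a_k=e^{\beta k}$, $\sigma_k^2=e^{-\beta k}$, $\beta>0$. Now $v_k=1$, $N\sim\beta^{-1}\log\epsilon^{-2}$ and $c_\epsilon\sim\epsilon^2N/Q$. Condition (13) holds because $V_L=O(\epsilon^4c_\epsilon^2)$. Proposition 1(b) and formula (18) below give $\Lambda(w)\sim A\epsilon^2c_\epsilon N^{1/3}$. By (15),
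$$d_\epsilon-r_\epsilon\sim2AQ^{-1}\epsilon^4\big(\beta^{-1}\log\epsilon^{-2}\big)^{4/3}.$$
The Airy function also appears in a second-order minimax risk, for a different problem, in [10].

**Example 4:** $a_k=\sigma_k=1$ for $k=1,\dots,n$, and $Q=\epsilon^2m^2$. Here $c_\epsilon=n/(n+m^2)$. By (12), uniformly over $m^2\ge n/\eta$,
$$d_\epsilon-r_\epsilon\asymp\epsilon^2\min(1,n^{4/3}m^{-2}).$$
If $n\to\infty$ and $m/n^{2/3}\to\infty$, then (15) gives $d_\epsilon-r_\epsilon\sim2A\epsilon^2n^{4/3}m^{-2}$. The range $n/\eta\le m^2=o(n^{4/3})$ shows that (15) can fail without (13).

## 5 Appendix: Proofs

Below, $z$ is a standard Gaussian vector with density $\phi$, and $T(z)=\sum w_kz_k^2$. Multiplying $\epsilon^2$ and $Q$ by a common factor leaves $c_\epsilon$ unchanged. For fixed $c$, it multiplies $r_\epsilon$, $\ell(c)$, $u$ and $w$ by that factor. We use this to normalize.

**Proof of Proposition 1.** Homogeneity is clear. For $\tau>0$, a linear change of variables gives
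$$\frac{\mu(w)^2}{\tau}=\min_\psi\ 4\sum_kw_k\int(\partial_k\psi)^2,\tag{16}$$
where $\psi$ is Lipschitz, vanishes on $\{T\ge\tau\}$, and has $\int\psi^2=1$. The minimizer is the first eigenfunction. It is even in each variable.

Substitute $\psi=g\sqrt\phi$ and integrate by parts:
$$4\int(\partial_k\psi)^2=\mathbf E\big[4(\partial_kg)^2+(2-z_k^2)g^2\big].$$
Since $\mu^2/\tau+\tau\ge2\mu$, every Lipschitz $g$ vanishing on $\{T\ge\tau\}$ satisfies
$$2\Lambda(w)\,\mathbf Eg^2\le\mathbf E\Big[4\sum_kw_k(\partial_kg)^2+(\tau-T)g^2\Big].\tag{17}$$
This is trivially true for $\tau\le0$ as well. Equality holds for $\tau=\mu(w)$ and the minimizer in (16). In particular, $\Lambda\ge0$.

(a) Multiply the minimizers for $w$ at $\tau=\mu(w)$ and for $w'$ at $\tau'=\mu(w')$. The product is admissible for $(w,w')$ at level $\tau+\tau'$. Hence $\mu(w,w')^2/(\tau+\tau')\le\tau+\tau'$. The second assertion follows because $\mu(w)=\pi w$ in dimension one.

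(b) Let $w'$ be obtained from $w$ by reducing $w_1$ to $w_1'\in[0,w_1)$. We may assume $w'\ne0$. By the classical self-decomposability of gamma laws, there is $R\ge0$, independent of $z$, such that $w_1'z_1^2+R$ has the law of $w_1z_1^2$. This is obvious for $w_1'=0$. Otherwise, Laplace transforms show that one can take $R$ compound Poisson with Lévy density $(e^{-t/(2w_1)}-e^{-t/(2w_1')})/(2t)$.

Let $g,\tau$ give equality in (17), and set
$$g_R(z)=g\Big(\sqrt{(w_1'z_1^2+R)/w_1},\,z_2,\dots,z_n\Big).$$
Apply (17) to $w'$, $\tau-R$ and $g_R$, and average over $R$. The first argument of $g$ is distributed as $|z_1|$ and is a 1-Lipschitz function of $z_1$. Thus the left side becomes $2\Lambda(w')\mathbf Eg^2$, and the right side is at most $2\Lambda(w)\mathbf Eg^2$.

(c) Put $\kappa=16^{1/3}\|w\|_3$. Let $h(t)=\mathrm{Ai}(t/\kappa-\alpha_1)$ for $t>0$, and $h(t)=0$ otherwise. Then $-\kappa^3h''+th=\kappa\alpha_1h$ on $(0,\infty)$. Apply (17) to $g=h(\tau-T)$ and integrate over $\tau\in\mathbb R$. Since $\mathbf E\sum w_k^3z_k^2=\|w\|_3^3$, Fubini's theorem gives
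$$2\Lambda(w)\int h^2\le\kappa^3\int h'^2+\int th^2=\kappa\alpha_1\int h^2.$$
This is the upper bound.

The first positive zero of the Bessel function $J_\nu$ has the classical expansion $j_\nu=\nu+2^{-1/3}\alpha_1\nu^{1/3}+o(1)$. Therefore, in dimension $n\to\infty$,
$$\Lambda(1,\dots,1)=2j_{n/2-1}-n\sim An^{1/3},\tag{18}$$
so $A$ cannot be reduced. The lower bound in (c) is proved after Theorem 1, whose proof does not use it. □

The first lemma refines the proof of Proposition 1 in [2]. We replace the product prior used there by the squared eigenfunction of the ellipsoid, as in the finite-dimensional theory. For $b_k<1$ put $t_k=s_kx_k/b_k$, so that $b_k^2t_k=w_k$.

**Lemma 1.** *For $0<c<1/a_1$,*
$$r_\epsilon\ge\ell(c)-2\Lambda(w)-\frac{(c^2Q-\mu(w))^2}{c^2Q}.$$

*Proof.* Set $\theta_k=0$ when $b_k\ge1$. Give the remaining vector $(\theta_k/\sqrt{t_k})$ the density $\psi^2$, where $\psi$ attains (16) for $\tau=c^2Q$. This prior is supported by $\Theta$. Let $J_k=4\int(\partial_k\psi)^2$.

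The van Trees inequality [6] bounds the Bayes risk of a coordinate from below by the reciprocal of the sum of the Fisher informations of the observation and of the prior in that coordinate. Hence
$$\mathbf E(\hat\theta_k-\theta_k)^2\ge\frac1{s_k^{-1}+J_k/t_k}\ge2s_kx_k-(s_kx_k)^2(s_k^{-1}+J_k/t_k)=s_kx_k+w_k-w_kJ_k.$$
Summation gives $r_\epsilon\ge\sum s_kx_k+q-\mu(w)^2/(c^2Q)$. By (7) and (8), this is the assertion. □

For bounds in the opposite direction, fix $0<c<1/a_1$ and $L>1$. Let $M=\max\{k:b_k\le L\}$ and $G=\ell(c)-r_\epsilon$. With all sums over $k\le M$, define
$$y_k=\sqrt{b_k/s_k}\,Y_k,\qquad \Delta=c^2Q-\sum b_k^2\theta_k^2,$$
$$Z_k=b_k^2(Y_k^2-s_k-\theta_k^2),\qquad Z=\sum Z_k,\qquad X=\Delta-Z.$$
Note that $X=\mathrm{const}-\sum u_ky_k^2$ depends on the observations only.

**Lemma 2.** *There are a prior on $\{\theta\in\mathbb R^M:\Delta\ge0\}$ and numbers $\gamma_k\ge0$ with the following properties. Let $p$ be the marginal density of $(y_1,\dots,y_M)$, and let $\rho_k=y_k+\partial_k\log p$. Then*
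$$(1-L^{-2})\mathbf E\Delta+\sum_{k\le M}\gamma_k\le G,\qquad \gamma_k=u_k\mathbf E\rho_k^2\quad\text{if }b_k<1,\tag{19}$$
$$b_k^2\mathbf E\theta_k^2\le2u_k+\gamma_k,\qquad \mathbf EZ_k^2\le(8+2L)b_ku_k^2+4b_ku_k\gamma_k,\tag{20}$$
$$\mathbf EZ^2\le(8+2L)V_L+4G\sqrt{LV_L}.\tag{21}$$

*Proof.* On $\Theta$ we have $\sum_{k>M}\theta_k^2\le L^{-2}\Delta$. Estimating these coordinates by zero bounds $r_\epsilon$ by the $M$-dimensional minimax risk for the loss $\|\hat\theta-\theta\|^2+L^{-2}\Delta$. In that problem the parameter set is compact, the decisions may be restricted to it, and the loss and the densities are continuous. By Wald's minimax theorem [11], the minimax risk equals the Bayes risk of some prior. Take this prior, let $\hat\theta$ be the posterior mean, and put
$$\gamma_k=s_kx_k^2+b_k^2\mathbf E\theta_k^2-\mathbf E(\hat\theta_k-\theta_k)^2.$$
The inequality in (19) now follows from (7).

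Since $1-x_k\le b_k$,
$$\gamma_k\ge\mathbf E(x_kY_k-\theta_k)^2-\mathbf E(\hat\theta_k-\theta_k)^2=\mathbf E(\hat\theta_k-x_kY_k)^2,$$
with equality if $b_k<1$. In that case, differentiation of the marginal density gives $\hat\theta_k-x_kY_k=\sqrt{u_k}\rho_k$. This is the representation of Bayes estimators used by Brown [5].

Next, $\mathbf E(\hat\theta_k-\theta_k)^2\le s_k$ and $1-x_k^2\le2b_k$ give the first part of (20). The second follows from $\mathbf EZ_k^2=4b_k^4s_k\mathbf E\theta_k^2+2b_k^4s_k^2$. Given $\theta$, the $Z_k$ are independent and centred. Together with $b_ku_k\le\sqrt{LV_L}$, this proves (21). □

If $\Phi(y)$ is locally Lipschitz and grows at most polynomially together with its gradient, integration by parts gives
$$\mathbf E\rho_k\Phi=\mathbf E(y_k\Phi-\partial_k\Phi).\tag{22}$$
For bounded continuous $F$, Stein's equation $t\Phi(t)-\Phi'(t)=F(t)-\mathbf EF(\xi_1)$ has a solution with $|\Phi|,|\Phi'|\le C\sup|F|$; see [9]. Consequently,
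$$|\mathbf EF(y_k)-\mathbf EF(\xi_1)|\le C\sup|F|\,(\mathbf E\rho_k^2)^{1/2}.\tag{23}$$

**Proof of Theorem 1.** At $c=c_\epsilon$ we have $c^2Q=q$, so Lemma 1 gives the first inequality in (11). By Proposition 1, its right side is at most $(\pi+1)A\|w\|_3\le13\|w\|_3$.

*The upper bound in (12).* Put $V=\sum b_kw_k^2$. In view of (11), we may assume $V\ge20\|w\|_3^2$. Only coordinates with $b_k<1$ are used, and there are then at least 20 of them. Take the prior
$$\theta_j=\varrho\sqrt{t_j}\,z_j,\qquad \varrho=\sqrt{q/T(z)},$$
which is supported by $\Theta$. Fix $k$ and define
$$\Gamma=\sum_jb_jw_j^2z_j^2,\qquad f_j=\frac{w_kz_k\,b_jw_jz_j}{\Gamma},\qquad e_j=\mathbf 1_{\{j=k\}}-f_j.$$
Then $e\cdot\nabla T=0$. Therefore the operator
$$\mathcal D=\sum_je_j\Big(\varrho^{-1}\frac{\partial}{\partial z_j}-\sqrt{t_j/s_j}\,\frac{\partial}{\partial\xi_j}\Big)$$
satisfies $\mathcal D\varrho=0$, $\mathcal D\theta_j=\sqrt{t_j}e_j$ and $\mathcal DY_j=0$ for all $j$.

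Write $f^*=z\cdot f-\operatorname{div}f$, and let $\hat\theta_k$ be the posterior mean. Gaussian integration by parts gives
$$\mathbf E[(\theta_k-\hat\theta_k)B]=\sqrt{t_k}(1-\mathbf Ef_k),\qquad B=\varrho^{-1}(z_k-f^*)-\sum_j\sqrt{x_j/b_j}\,e_j\xi_j.$$
This is legitimate because $\hat\theta_k$ and its derivatives in $Y$ are bounded, while $\theta$ and $e$ are bounded with derivatives $O(1/|z|)$.

We have $\mathbf E\varrho^{-2}z_k^2=1+2w_k/q$. Since $f_k\ge0$,
$$\mathbf E\varrho^{-2}z_kf^*=q^{-1}\mathbf E[f\cdot\nabla(Tz_k)]=q^{-1}\mathbf E[Tf_k+2w_kz_k^2]\ge2w_k/q.$$
Hence
$$\mathbf EB^2\le\frac1{b_k}-\frac{2x_k}{b_k}\mathbf Ef_k+\mathbf E\Big[\varrho^{-2}(f^*)^2+\sum_jf_j^2/b_j\Big].$$
Direct calculation gives $f_k\le\sum_jf_j^2/b_j=w_k^2z_k^2/\Gamma$ and $f^*=w_kz_k\Xi/\Gamma$, where
$$\Xi=\sum_jb_jw_j(z_j^2-1)-b_kw_k+\frac2\Gamma\sum_jb_j^2w_j^3z_j^2.$$
Expand $\mathbf E(\theta_k-\hat\theta_k-\sqrt{w_k}B)^2\ge0$ and use $\sqrt{w_kt_k}=w_k/b_k=s_kx_k$. The result is
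$$\mathbf E(\hat\theta_k-\theta_k)^2\ge s_kx_k-w_k^3\,\mathbf E\Big[z_k^2\Big(\frac3\Gamma+\frac Tq\,\frac{\Xi^2}{\Gamma^2}\Big)\Big].\tag{24}$$

The first term of $\Xi$ is a centred Gaussian quadratic form with variance at most $2V$. The other two are together bounded by $3\max b_jw_j\le3\sqrt V$. Thus $\mathbf E\Xi^8\le CV^4$. By Jensen's inequality, $\mathbf E(T/q)^4\le C$.

The weights $b_jw_j^2/V$ sum to one and do not exceed $1/20$. Concavity of the logarithm therefore gives $\mathbf Ee^{-t\Gamma/V}\le(1+t/10)^{-10}$ for $t>0$. Integrating against $t^7dt$, we get $\mathbf E(V/\Gamma)^8\le C$.

By Hölder's inequality, the last expectation in (24) is at most $C/V$. Summing over $k$ yields $d_\epsilon-r_\epsilon\le C\|w\|_3^3/V$, as required.

*The lower bound in (12).* Apply Lemma 2 with $L=2$, so that $G=d_\epsilon-r_\epsilon$. Let $I=\{k:b_k\le\eta\}$, with $\eta\le1/2$ to be chosen. We may assume that $I$ is nonempty and normalize $K_\eta=1$. Then $u_k\le1$ on $I$.

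We must show that $G\ge C^{-1}(1+V_2)^{-1}$. For this we may assume $G\le G_0$, where $G_0\le1$ is a small absolute constant. By (19) and (21),
$$\mathbf E\Delta\le2G,\qquad \sum_Iu_k\mathbf E\rho_k^2\le G,\qquad \mathbf EZ^2\le15(1+V_2).$$

Fix a smooth compactly supported function $f$ with $tf(t)\ge0$ and $\mathbf E\xi_1f(\xi_1)=1$. Put
$$F(t)=tf(t)-f'(t),\qquad W=\sum_Iu_k^2F(y_k),\qquad S=\sum_Iu_k^3y_kf(y_k).$$
Then $0\le S\le C$. By (23) and the Cauchy–Schwarz inequality, $\mathbf ES\ge1-C\sqrt G$.

Apply (22) to $u_k^2f(y_k)W$ and sum over $I$:
$$\mathbf EW^2=\mathbf E\Big[W\sum_Iu_k^2\rho_kf(y_k)\Big]+\mathbf E\sum_Iu_k^4f(y_k)F'(y_k)\le C\sqrt{G\,\mathbf EW^2}+C.$$
Thus $\mathbf EW^2\le C$. By Chebyshev's inequality we can fix a smooth compactly supported $\chi:\mathbb R\to[0,1]$, not depending on the model or on $\eta$, such that $\mathbf E[(1-\chi(W))S]\le1/4$.

Let $H=H_0(1+V_2)$, with $H_0\ge1$ to be chosen, and set
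$$\Phi_k=u_k^2f(y_k)\chi(W)\min(X,H),\qquad k\in I.$$
Since $\partial_kX=-2u_ky_k$, identity (22) gives
$$\sum_I\mathbf E\rho_k\Phi_k=\mathbf E[\Omega\min(X,H)]+2\mathbf E\big[\chi(W)S\,\mathbf 1_{\{X<H\}}\big],\tag{25}$$
where
$$\Omega=W\chi(W)-\chi'(W)\sum_Iu_k^4f(y_k)F'(y_k).$$
The function $\Omega$ depends only on $(y_k)_{k\in I}$ and satisfies $|\Omega|\le C$ and $|\partial_k\Omega|\le Cu_k^2$.

Write $\min(X,H)=-Z+\min(\Delta,H+Z)$. The last summand is at most $\Delta+Z^2/H$ in absolute value. Its contribution to (25) is therefore at most $C(G+H_0^{-1})$ in absolute value.

The variable $Z_k$ is centred given $\theta$ and $(\xi_j)_{j\ne k}$. Hence $\mathbf EZ_k\Omega=0$ for $k\notin I$. For $k\in I$, subtract from $\Omega$ its value at $\xi_k=0$. Using $\partial y_k/\partial\xi_k=\sqrt{b_k}$ and (20), we get
$$|\mathbf EZ_k\Omega|\le Cu_k^2\sqrt{b_k}\,(\mathbf EZ_k^2)^{1/2}\le Cb_ku_k^2(u_k+\gamma_k).$$
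So $|\mathbf EZ\Omega|\le C\eta$. Finally, $\mathbf P(X\ge H)\le(\mathbf E\Delta+\mathbf E|Z|)/H\le C/H_0$.

Altogether, the right side of (25) is at least
$$\tfrac32-C\big(\sqrt{G_0}+\eta+H_0^{-1}\big).$$
Choose the absolute constants $G_0,\eta,H_0$ so that this is at least one.

On the other hand, $|\min(X,H)|\le|Z|+\min(\Delta,H)$, whence
$$\mathbf E\min(X,H)^2\le2\mathbf EZ^2+2H\,\mathbf E\Delta\le C(1+V_2).$$
The Cauchy–Schwarz inequality applied to the left side of (25) now gives
$$1\le G\sum_Iu_k^{-1}\mathbf E\Phi_k^2\le CG(1+V_2).\qquad\square$$

**End of the proof of Proposition 1.** Given $v\in(0,\infty)^n$, consider the $n$-dimensional model with $a_k=1$, $\sigma_k^2=v_k$ and $Q=1$. Here $c_\epsilon\to0$ as $\epsilon\to0$. For small $\epsilon$, dividing (11) and (12) by $\epsilon^2c_\epsilon$ gives
$$\frac1C\,\frac{\|v\|_3^3}{\|v\|_3^2+c_\epsilon\|v\|_2^2}\le(\pi+1)\Lambda(v).$$
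It remains to let $\epsilon\to0$. □

**Proof of Corollary 1.** By (3), $c=c_\epsilon\to0$. We have
$$K_\eta=(\epsilon^2c)^3K(\eta/c),\qquad V_2=(\epsilon^2c)^2cU(2/c),$$
$$\|w\|_3^3\le(\epsilon^2c)^3K(1/c),\qquad \sum b_kw_k^2\ge\tfrac14(\epsilon^2c)^2cU(1/(2c)).$$
The function $K/(K^{2/3}+V)$ increases in $K$ and decreases in $V$. The claim follows from (12) and the doubling assumptions. □

**Proof of Theorem 2.** Let $c=c_\epsilon$ and $D=\sum_{k\le N}u_k$. Then $q\le\min(D,d_\epsilon)$. Expansion (4) means $d_\epsilon-r_\epsilon=o(D)$, and (6) means $\max w_k=o(D)$.

*Sufficiency in (a).* This follows from (11) and $\|w\|_3^3\le q\max w_k^2$.

*Sufficiency in (b).* Fix $0<\delta\le1/4$ and let $I=\{k:x_k>\delta\}$. The restriction $w_I$ of $w$ to $I$ satisfies $\|w_I\|_3=o(d_\epsilon)$. On $I$, use the prior of Lemma 1 with $c^2Q$ replaced by $\|w_I\|_1$. Its Bayes risk is at least $\sum_Is_kx_k-13\|w_I\|_3$.

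For $0<x_k\le\delta$, independently take $\theta_k=\pm\sqrt{t_k}$ with equal probabilities. The Bayes risk of such a coordinate is
$$t_k\big(1-\mathbf E\tanh^2(\sqrt{t_k}Y_k/s_k)\big)\ge t_k(1-x_k/b_k^2)\ge(1-2\delta)s_kx_k.$$
Set the other coordinates to zero. The resulting prior is supported by $\Theta$, so $r_\epsilon\ge(1-2\delta-o(1))d_\epsilon$. Now let $\delta\to0$.

*Necessity.* We claim that for each $\delta>0$ there is $\kappa>0$ such that, in any model,
$$x_j\ge\delta\ \text{ and }\ u_j\ge\delta q\quad\Longrightarrow\quad d_\epsilon-r_\epsilon\ge\kappa u_j.\tag{26}$$
Otherwise, Lemma 2 with $L=2$ gives a sequence of models and indices satisfying the two hypotheses, with $\mathbf E\rho_j^2\to0$. By (23), $y_j$ converges in law to $\mathcal N(0,1)$.

However, $y_j=m+\sqrt{b_j}\xi_j$, where $m$ is independent of $\xi_j$ and $m^2=b_j^2\theta_j^2/u_j\le1/\delta$. Along a subsequence, $b_j\to b\le1-\delta$. Characteristic functions then show that $m$ converges in law to $\mathcal N(0,1-b)$. This contradicts the uniform bound on $m$ and proves (26).

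If $w_j\ge\delta D$, then $x_j\ge\delta$ and $u_j\ge\delta D\ge\delta q$, so $d_\epsilon-r_\epsilon\ge\kappa\delta D$. If $w_jx_j\ge\delta d_\epsilon$, then $x_j\ge\delta$ and $u_j\ge\delta d_\epsilon\ge\delta q$, so $d_\epsilon-r_\epsilon\ge\kappa\delta d_\epsilon$. Both conditions are therefore necessary. □

**Proof of Theorem 3.** At $c=\bar c_\epsilon$ we have $c^2Q=\mu(\bar w)$. By (7), $\ell(\bar c_\epsilon)-2\Lambda(\bar w)=\bar d_\epsilon$, and Lemma 1 gives $r_\epsilon\ge\bar d_\epsilon$.

We shall prove that for any $c=c(\epsilon)$ satisfying (13),
$$G=\ell(c)-r_\epsilon\ge2\Lambda(w)-o(\|w\|_3).\tag{27}$$
By Proposition 1(c), this gives (14) when $c=\bar c_\epsilon$. Together with (11), it gives (15) when $c=c_\epsilon$.

Normalize $\|w\|_3=1$. Since $\Lambda(w)\le A$, we need only consider those $\epsilon$ for which $G\le2A$. Fix $L>1$, apply Lemma 2, and let $I=\{k:b_k<1\}$. On $I$ we have $u_k=w_k+b_ku_k$, so for small $\epsilon$,
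$$\|u_I\|_3\le1+V_L^{1/2}\le2.$$
Put $S=\sum_Iu_k^3y_k^2$. By (20), $u_k\mathbf Ey_k^2\le3u_k+\gamma_k$ on $I$, and hence $\mathbf ES\le C$. By (13) and (21),
$$h=(\mathbf EZ^2)^{1/8}\to0.$$

We cut off the marginal density so that (17) becomes applicable. Define
$$\omega(t)=\min(1,(2-t)_+),\qquad \chi=\omega(-X/h)\,\omega(h\sqrt S).$$
Since $\Delta\ge0$, the event $X<-h$ implies $Z>h$, which has probability at most $h^6$. Therefore
$$\mathbf P(\chi<1)\le h^6+h^2\mathbf ES\to0.$$

Write $|\nabla F|_u^2=\sum_Iu_k(\partial_kF)^2$. Then $|\nabla X|_u=2\sqrt S$ and $|\nabla\sqrt S|_u\le\max_Iu_k^2\le4$. The second factor of $\chi$ vanishes unless $\sqrt S<2/h$. Hence, almost everywhere,
$$|\nabla\chi|_u\le4h^{-2}\mathbf 1_{\{X<-h\}}+4h,$$
and so $\mathbf E|\nabla\chi|_u^2\le64h^2\to0$.

Fix the coordinates $y_k$ with $k\notin I$. Then $X+2h=\tau-\sum_Iu_ky_k^2$ for some number $\tau$. As a function of $y_I$,
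$$g=\chi\sqrt{p(y)/\phi(y_I)}$$
is Lipschitz and vanishes when $\sum_Iu_ky_k^2\ge\tau$. Its derivatives satisfy
$$2\partial_kg=(\rho_k\chi+2\partial_k\chi)\sqrt{p/\phi}.$$
Apply (17) with the vector $u_I$, and integrate over the fixed coordinates with respect to Lebesgue measure. Using the estimates for $\chi$ and then (19), we obtain
$$\begin{aligned}2\Lambda(u_I)\,\mathbf E\chi^2&\le\mathbf E\sum_Iu_k(\rho_k\chi+2\partial_k\chi)^2+\mathbf E(X+2h)\chi^2\\&\le\sum_I\gamma_k+\mathbf E\Delta+o(1)\ \le\ \frac{G}{1-L^{-2}}+o(1).\end{aligned}$$
Here $\mathbf E\chi^2\to1$, and $\Lambda(u_I)\ge\Lambda(w)$ by Proposition 1(b). Letting first $\epsilon\to0$ and then $L\to\infty$ proves (27). □

**Proof of Corollary 2.** Let $c$ be either $c_\epsilon$ or $\bar c_\epsilon$. By (3) and (9), $c\to0$. Since $\sum v_k^2<\infty$, dominated convergence gives
$$\frac{V_L}{(\epsilon^2c)^2}=\sum_{ca_k\le L}ca_kv_k^2\to0.$$
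Also $\|w\|_3/(\epsilon^2c)\to\|v\|_3$, so (13) holds. By homogeneity and Proposition 1(b), $\Lambda(w)/(\epsilon^2c)\to\Lambda(v)$.

If $\sum v_k=\infty$, then $\|w\|_3=o(\|w\|_1)$, and (15) gives the second formula.

If $\sum v_k<\infty$, then (9) gives $\bar c_\epsilon\sim\epsilon^2(\|v\|_1+\Lambda(v))/Q$. By dominated convergence,
$$\sum_k\sigma_k^2-\sum_k\sigma_k^2(1-\bar c_\epsilon a_k)_+=\sum_k\sigma_k^2\min(1,\bar c_\epsilon a_k)\sim\bar c_\epsilon\|v\|_1.$$
Substitution in (14) gives the first formula. □
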